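# BALANCED NORMS FOR ESTIMATING THE SPECTRAL MEASURE OF A HIGH-DIMENSIONAL EXTREME-VALUE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

The spectral measure of a $d$-variate extreme-value distribution is estimated from the observations that are large in some norm. We determine how many such observations are needed, in the worst case, to recover the whole stable tail dependence function with a small relative error $\varepsilon$. In the limiting Poisson model, every norm fixed in advance requires at least of the order of $d^2/\varepsilon^2$ extremes, whatever the estimator, and this order is exact for all $L_p$ norms. If the norm may depend on the data, the exact order is $d\log d/\varepsilon^2$. It is attained by a weighted maximum norm under which each coordinate is the largest one equally often. For samples with unknown continuous margins, we estimate this norm from the ranks by solving an assignment problem. The resulting estimator satisfies the moment constraints exactly and is computable in polynomial time. From $O(kd)$ extremes, its error is of the order of $\sqrt{(\log d)/k}$ plus a bias term, provided both are small. No smoothness or sparsity is assumed. We bound the bias for all extreme-value copulas and all Student copulas.

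**1. Introduction.** Suppose that a $d$-variate distribution function $F$ with continuous margins is attracted to an extreme-value distribution $G$. The dependence structure of $G$ is encoded by the spectral measure $\Phi$ of de Haan and Resnick (1977), which lives on the unit sphere of a norm chosen by the statistician. Spectral measures for different norms determine one another. Their estimators do not, because the norm decides which observations count as extreme.

For $d=2$, Einmahl, de Haan and Piterbarg (2001) studied the rank-based empirical spectral measure for the maximum norm. Einmahl and Segers (2009) admitted every $L_p$ norm, and their simulations showed that the accuracy depends on $p$. They also imposed the moment constraints, by empirical likelihood, so that the estimate defines an extreme-value distribution; see also de Carvalho et al. (2013). Their work leads to two questions. Which norm should be used? And can an estimator that is itself a spectral measure remain accurate and computable when $d$ is large?

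We answer both questions in the worst case over $\Phi$, with the uniform relative error of the stable tail dependence function $\ell$ as the loss. There are three results.

First, every spectral measure has a *balanced norm*, and $O(d\log d/\varepsilon^2)$ independent angles for that norm suffice for an error of at most $\varepsilon$.

Second, in the limiting Poisson model and for $\varepsilon\le1/300$, the order $d\log d/\varepsilon^2$ can be attained without knowing $\Phi$, and no data-dependent choice of norms improves on it. Every norm fixed in advance needs at least a constant times $d^2/\varepsilon^2$ extremes, and all $L_p$ norms attain that order. So the choice of $p$ affects only constants, whereas learning the norm gains a factor $d/\log d$.

Third, the upper bound carries over to samples with unknown margins, up to a bias term. The estimator uses only ranks, runs in polynomial time and is a genuine spectral measure. It is consistent uniformly over all extreme-value copulas when $n/(d\log^2d)\to\infty$, where $n$ is proportional to the sample size. For Student copulas with fixed degrees of freedom, $n/(d\log d)\to\infty$ suffices.

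The closest statistical work concerns empirical estimators with equal marginal thresholds. Goix, Sabourin and Clémençon (2015) bound the stochastic error of the empirical version of $\ell$ on the unit cube by a multiple of $d\sqrt{(\log d)/k}$, with $k$ extremes per margin. Clémençon et al. (2023) give concentration bounds for the empirical spectral measure on sets away from the boundary of the orthant. Bücher et al. (2026) linearize the empirical version of $\ell$ with a remainder containing $d/\sqrt k$, and reach higher dimensions through low-dimensional margins. These estimators do not in general define an extreme-value distribution with standard margins, and a subsequent repair is not straightforward. The projection of Gudendorf and Segers (2012) uses a grid on the simplex, and deciding whether given pairwise tail dependence coefficients are compatible is NP-complete [Janßen, Neblung and Stoev (2023)].

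The balanced weights have antecedents elsewhere. They solve the program of Eisenberg and Gale (1959), they give the factorization of Lozanovskii (1969), and they are a diagonal form of the weights of Lewis (1978). Sampling with such weights is a standard way to shorten a *known* sum of norms. For a known discrete $\Phi$, Corollary 1.6 of Jambulapati et al. (2023), which extends work on hypergraphs such as Lee (2023), gives an approximation with $O(\varepsilon^{-2}d\log d\,\log(d/\varepsilon))$ atoms. For sums of absolute values of linear forms, Reis and Rothvoss (2026) reach linear size by abandoning independent sampling. Our Theorem 3.1 has a single logarithm with independent sampling, and our main theorems do not assume that $\Phi$ or the margins' tail dependence is known. In extreme-value theory, Oesting, Schlather and Zhou (2018) optimize the spectral representation of a known model for the purpose of simulation.

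Section 2 introduces balanced norms. Section 3 treats the limit model, and Section 4 treats samples with unknown margins. Examples follow in Section 5, and the proofs are in Sections 6 and 7.

**2. Spectral measures and balanced norms.** Throughout, $d\ge2$. Products, quotients and inequalities of vectors are taken componentwise, $e_1,\dots,e_d$ are the unit vectors, and
$$|z|=\max_j|z_j|.$$
The argument $x$ ranges over $\mathbb E=[0,\infty)^d\setminus\{0\}$. We write $Mf=\int f\,dM$. The letters $c$ and $C$ denote positive universal constants whose values may change, and constants implied by $O(\cdot)$ are universal unless stated otherwise.

Let $X$ have distribution function $F$ with continuous margins $F_j$, and put $Z_j=1/\{1-F_j(X_j)\}$. We assume that
$$s\Pr[s^{-1}Z\in\cdot\,]\xrightarrow{v}\mu,\qquad s\to\infty,\tag{2.1}$$
vaguely in $[0,\infty]^d\setminus\{0\}$. The exponent measure $\mu$ is concentrated on $\mathbb E$, is homogeneous of degree $-1$, and has $\mu\{z_j>1\}=1$. For a norm $\|\cdot\|$, the spectral measure is
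$$\Phi=\mu\{z:\|z\|>1,\ z/\|z\|\in\cdot\,\}.$$
Its normalization $Q$ is the spectral probability measure. In polar coordinates, $\mu$ equals $r^{-2}dr\,\Phi(d\theta)$. A finite measure on the nonnegative part of the unit sphere is a spectral measure if and only if
$$\int\theta_j\,\Phi(d\theta)=1,\qquad j=1,\dots,d.\tag{2.2}$$

The stable tail dependence function
$$\ell(x)=\mu\{z:|xz|>1\}=\int|x\theta|\,\Phi(d\theta)\tag{2.3}$$
does not depend on the norm. It is monotone and homogeneous, and $|x|\le\ell(x)\le\|x\|_1$. With unit Fréchet margins, $G(y)=\exp\{-\ell(1/y)\}$. The error of an estimate $\tilde\ell$ is measured by
$$\Delta(\tilde\ell,\ell)=\sup_{x\in\mathbb E}\left|\frac{\tilde\ell(x)}{\ell(x)}-1\right|.\tag{2.4}$$
If $\Delta\le\varepsilon\le1/2$, then all $2^d-1$ extremal coefficients have relative error at most $\varepsilon$, and the corresponding estimate of $G$ has uniform error at most $\varepsilon$. The loss does not control the mass that $\Phi$ gives to an arbitrary Borel set.

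We shall use the norms $z\mapsto|vz|$ with $v\in(0,\infty)^d$. A point exceeds level one in such a norm when some $z_j$ exceeds its own threshold $1/v_j$.

DEFINITION 2.1. An *allocation* for $v$ is a Borel map $\pi:\mathbb E\to[0,1]^d$ with $\sum_j\pi_j\le1$ such that

- $\pi_j(z)>0$ only if $v_jz_j=|vz|\ge1$;
- $\sum_j\pi_j(z)=1$ whenever $|vz|>1$.

Given a measure $M$ on $\mathbb E$ and $a>0$, the vector $v$ is *$a$-balanced for $M$* if some allocation for $v$ has $M\pi_j=a$ for all $j$.

Thus each exceedance is credited to its largest weighted coordinate, ties may be split, and all coordinates receive the same mass.

PROPOSITION 2.2. *Every exponent measure $\mu$ has exactly one $1$-balanced vector $v^*$. It satisfies*
$$\ell(v^*)=d,\qquad \ell(v^*x)\ge\|x\|_1\quad\text{for all }x.\tag{2.5}$$

We call $|v^*z|$ the *balanced norm* of $\mu$.

**3. Empirical spectral measures and the choice of the norm.** Given vectors $\theta_1,\dots,\theta_N\in\mathbb E$, we impose (2.2) by rescaling the coordinates, a device used for model building by Coles and Tawn (1991). Put
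$$\alpha_{ij}=\frac{\theta_{ij}}{\sum_{m=1}^N\theta_{mj}},\qquad \tilde\Phi=\sum_{i=1}^N\|\alpha_i\|\,\delta_{\alpha_i/\|\alpha_i\|},\qquad\tilde\ell(x)=\sum_{i=1}^N|x\alpha_i|.\tag{3.1}$$
Whichever norm is used to display it, $\tilde\Phi$ satisfies (2.2), and $\tilde\ell$ is its stable tail dependence function. Whenever a construction in this paper is undefined, for instance because a denominator in (3.1) vanishes, the estimate is taken to be the spectral measure of independence.

THEOREM 3.1. *Let $v\in(0,\infty)^d$ and $K>0$ satisfy $\ell(vx)\ge\ell(v)\|x\|_1/K$ for all $x$. Let $\theta_1,\dots,\theta_N$ be independent draws from the spectral probability measure for the norm $|vz|$. If $\varepsilon,\delta\in(0,1/2]$ and*
$$N\ge CK\varepsilon^{-2}\log(d/\delta),$$
*then $\Delta(\tilde\ell,\ell)\le\varepsilon$ with probability at least $1-\delta$. For the balanced norm one may take $K=d$.*

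The balanced norm is unknown, so a fair comparison must also count the extremes spent on finding it. We make the comparison in the limit model, where the margins are known and there is no bias.

Let $\Pi$ be a Poisson process on $\mathbb E$ with intensity $\mu$. A *sampling scheme* proceeds in steps. At each step the statistician names a radius function, which is either a norm or a single coordinate $z\mapsto z_j$. The statistician is then shown the point of $\Pi$ with the largest radius among those not shown before. The choice may depend on all earlier steps and on independent randomization.

Let $N^*(d,\varepsilon)$ be the least number of steps for which some scheme and some estimator $\hat\ell$ achieve
$$\Pr\{\Delta(\hat\ell,\ell)\le\varepsilon\}\ge3/4\qquad\text{for every exponent measure }\mu.\tag{3.2}$$
Here $\hat\ell$ need not be a stable tail dependence function. Define $N_{\|\cdot\|}(d,\varepsilon)$ in the same way, but with one given norm used at every step. In that case the estimator sees the radii and angles of the largest points in that norm.

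THEOREM 3.2. *Let $d\ge2$ and $0<\varepsilon\le1/300$.*

(i) *With a data-dependent choice of norm,*
$$c\,\frac{d\log d}{\varepsilon^2}\le N^*(d,\varepsilon)\le C\,\frac{d\log d}{\varepsilon^2}.$$

(ii) *For every norm on $\mathbb R^d$,*
$$N_{\|\cdot\|}(d,\varepsilon)\ge c\,\frac{d^2}{\varepsilon^2}.$$

(iii) *For every $p\in[1,\infty]$, we have $N_{\|\cdot\|_p}(d,\varepsilon)\le Cd^2/\varepsilon^2$.*

*Both upper bounds are attained by estimators of the form (3.1).*

Part (ii) covers every way of processing the exceedances of a fixed norm in the limit model, including reweighting, smoothing and Bayesian methods.

REMARK 3.3. Reweighting the angles, as empirical likelihood does, cannot replace (3.1) in a result that is uniform in $\Phi$. Take $\ell(x)=\max\{x_1,(1-\beta)x_2\}+\beta x_2$ and an $L_p$ norm. If $N\beta>0$ is small, then with high probability all $N$ angles are proportional to $(1,1-\beta)$. No weights on these angles satisfy (2.2).

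**4. Estimating the norm from the ranks.** Let $X_1,\dots,X_{3n}$ be a random sample from $F$, and let $k$ be a positive integer. Write
$$a=k/n,\qquad t=kd/n.$$
Each third of the sample has one task.

*Margins.* For $i>n$, put
$$R_{ij}=1+\sum_{m=1}^n\mathbf 1(X_{mj}\ge X_{ij}),\qquad\hat Z_{ij}=n/R_{ij}.$$

*Norm.* Let $J$ be the set of $i\in\{n+1,\dots,2n\}$ with $\min_jR_{ij}\ge k$. If $\#J>kd$, let $\hat v$ be any measurably chosen minimizer of
$$\sum_{i\in J}\log^+|v\hat Z_i|-k\sum_{j=1}^d\log v_j,\qquad v\in(0,\infty)^d.\tag{4.1}$$
In the variables $\log v_j$, this is the linear programming dual of an assignment problem. Each coordinate $j$ is given $k$ observations from $J$, no observation is used twice, and the product of the assigned ranks $R_{ij}$ is minimized. The Hungarian method finds $\hat v$ in $O(n^3)$ arithmetic operations.

*Angles.* Let $I$ be the set of $i\in\{2n+1,\dots,3n\}$ with $1<|\hat v\hat Z_i|\le2$. Define $\tilde\Phi$ and $\tilde\ell$ by applying (3.1) to
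$$\hat Z_i/|\hat v\hat Z_i|,\qquad i\in I.\tag{4.2}$$

The estimator depends on the sample only through its ranks. The very largest observations are left out of $J$ and $I$ because their ranks do not determine $Z$ with small relative error.

To describe the bias, put
$$\ell_v(x)=E\left[\frac{|xZ|}{|vZ|}\,\mathbf 1(|vZ|>1)\right].$$
This is (2.3) with $\Phi$ replaced by its counterpart at the finite thresholds $1/v_j$. Define
$$\mathcal V(t)=\Big\{v:\min_jv_j\ge\frac t{4d},\ \ell(v)\le10t\Big\},\qquad b(t)=\sup_{v\in\mathcal V(t)}\Delta(\ell_v,\ell).\tag{4.3}$$
For fixed $F$, assumption (2.1) implies that $b(t)\to0$ as $t\downarrow0$. Indeed, $w=v/t$ ranges over a compact subset of $(0,\infty)^d$, we may take $|x|=1$, and $\mu\{|wz|=1\}=0$. The claim then follows from (2.1) along convergent sequences of $(w,x)$.

THEOREM 4.1. *Let $F$ have continuous margins and satisfy (2.1). Let $\delta\in(0,1/2]$ and $kd/n\le1/10$, and suppose that*
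$$\sqrt{\frac{\log(d/\delta)}k}+b(kd/n)\le c.$$
*Then, with probability at least $1-\delta$, at most $4kd$ indices $i>2n$ have $|\hat v\hat Z_i|>1$, and*
$$\Delta(\tilde\ell,\ell)\le C\left\{\sqrt{\frac{\log(d/\delta)}k}+b(kd/n)\right\}.\tag{4.4}$$

The constants do not depend on $F$, $d$, $n$ or $k$. In particular, $\Phi$ may have atoms, singular parts and mass on any face of the orthant.

REMARK 4.2. A rate for $b(t)$ is a second-order condition on the angles. It asks more than a condition on the distribution function alone, which corresponds to $x=v$ in (4.3). Also, the lower bounds of Theorem 3.2 count extremes in the limit model. We do not claim that the rates in $n$ obtained from (4.4) are minimax.

**5. Examples.** We begin with the mechanism behind Theorem 3.2.

EXAMPLE 5.1 (A dependent block). Let $d=2m$ and
$$\ell(x)=\Big(1-\frac1m\Big)\max_{j\le m}x_j+\frac1m\sum_{j\le m}x_j+\sum_{j>m}x_j.$$
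The $m$ weak factors in the middle term make up about half of the extremal coefficient of the first block. Under the maximum norm they produce, together, less than a fraction $1/m$ of the extremes. Thus of the order of $d^2$ extremes are needed to see most of them once.

The balanced vector has $v_j^*=m/(2-1/m)$ for $j\le m$ and $v_j^*=1$ otherwise. It lowers the thresholds in the dependent block, where exceedances largely coincide. The weak factors then produce at least a quarter of the extremes.

For the next two examples we use the following fact. Suppose that a nonnegative random vector $Y$ and a number $\beta\le c$ satisfy
$$|Z_j-Y_j|\le\beta(Y_j+1/t),\qquad j=1,\dots,d,\tag{5.1}$$
and, for all $x$, all $v\in\mathcal V(t)$ and all $r\in[1/2,2]$,
$$\left|E\left[\frac{|xY|}{|vY|}\mathbf 1(|vY|>r)\right]-\frac{\ell(x)}r\right|\le\beta\ell(x).\tag{5.2}$$
Then $b(t)\le C\beta$.

To see this, note that $|v|\le10t$, so $|vZ|$ and $|vY|$ differ by at most $\beta(|vY|+10)$. Hence
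$$\{|vY|>1+C\beta\}\subset\{|vZ|>1\}\subset\{|vY|>1-C\beta\},$$
and on the last event $|vZ|/|vY|=1+O(\beta)$. Likewise, $|xZ|$ and $|xY|$ differ by at most $\beta|xY|+\beta\ell(x)/t$. The second of these terms contributes $O(\beta)\ell(x)$ to $\ell_v(x)$, because (5.2) with $x=v$ gives $\Pr(|vY|>1/2)\le30t$. Now apply (5.2) with $r=1\pm C\beta$.

EXAMPLE 5.2 (Extreme-value copulas). Let $F$ have any extreme-value copula. Represent its unit Fréchet version $Y$ as the componentwise maximum of the points of $\Pi$. Then $Z_j=1/(1-e^{-1/Y_j})\in[Y_j,Y_j+1]$, so (5.1) holds with $\beta=t$.

Let $\zeta$ be the point of $\Pi$ at which $B=|vY|$ is attained. Its direction is independent of $B$, and
$$E\{|x\zeta|/B\}=\ell(x)/\ell(v),\qquad\Pr(B>r)=1-e^{-\ell(v)/r}.$$
We have $|x\zeta|\le|xY|\le|x\zeta|+A$, where $A$ is the maximum of $|xz|$ over the other points. Given $B$, those points form a Poisson process on $\{|vz|<B\}$. Therefore $\Pr(A>s\mid B)\le\ell(x)/s$ and $A\le4dB\ell(x)/t$. On $\{B>1/2\}$ this gives
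$$E(A\mid B)\le\ell(x)\{1+\log(4dB/t)\}.$$
The density of $B$ at $s$ is at most $10t/s^2$. Hence (5.2) holds with $\beta=Ct\log(d/t)$, and
$$b(t)\le Ct\log(d/t)\qquad\text{whenever }t\log(d/t)\le c.$$

Let $\varepsilon\le1/2$ and take $k$ to be a large multiple of $\varepsilon^{-2}\log d$. By Theorem 4.1, for every extreme-value copula, $\Delta(\tilde\ell,\ell)\le\varepsilon$ with probability at least $1-1/d$ as soon as
$$n\ge C\varepsilon^{-3}\,d\,\log d\,\log(d/\varepsilon).$$
Letting $\varepsilon$ and $\delta$ tend to zero slowly in Theorem 4.1 gives uniform consistency when $n/(d\log^2d)\to\infty$.

EXAMPLE 5.3 (Student copulas). Let $X=\xi/\sqrt{\chi^2_\nu/\nu}$, where $\xi$ is standard Gaussian with an arbitrary correlation matrix and is independent of $\chi_\nu^2$. Put $\rho=\min(1,2/\nu)$. In this example, constants may depend on $\nu$ but on nothing else.

A multiple of $(X^+)^\nu$ can be written as $Y=W/V$. Here $W_j$ is proportional to $(\xi_j^+)^\nu$ with $EW_j=1$, and $V$ is independent of $W$ with density $\exp(-c_\nu u^{2/\nu})$ on $(0,\infty)$. Thus
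$$\ell(x)=E|xW|,\qquad|\Pr(V<u)-u|\le Cu^{1+\rho}.$$
Apply the equivalence of moments of Gaussian seminorms [Ledoux and Talagrand (1991), Corollary 3.2] to $\max_jx_j^{1/\nu}|\xi_j|$. Together with the symmetry of $\xi$, it gives $E|xW|^2\le C\ell(x)^2$. Conditioning on $W$ and using the Cauchy–Schwarz and Jensen inequalities, we bound the left side of (5.2) by
$$CE\{|xW|\,|vW|^\rho\}\le C\ell(x)\ell(v)^\rho\le Ct^\rho\ell(x).$$
Furthermore, $\Pr(Y_j>y)=y^{-1}+O(y^{-1-\rho})$. It follows that
$$|Z_j-Y_j|\le C(1+Y_j)^{1-\rho}\le Ct^\rho(Y_j+1/t).$$

So $b(t)\le Ct^\rho$ for small $t$. Choose $k$ so that $t$ is of the order of $(d\log d/n)^{1/(2\rho+1)}$. As $n/(d\log d)\to\infty$, we obtain
$$\Delta(\tilde\ell,\ell)=O_p\big\{(d\log d/n)^{\rho/(2\rho+1)}\big\},$$
uniformly in the correlation matrix.

**6. Proofs of Proposition 2.2 and Theorems 3.1–3.2.** Let $M$ be a measure on $\mathbb E$ that is finite on sets bounded away from the origin. Suppose that
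$$\Psi_M(v)=\int\log^+|vz|\,M(dz)$$
is finite for every $v$. Part (a) of the next lemma is the gross-substitutes argument of equilibrium theory.

LEMMA 6.1. (a) *Let $\pi$ and $\pi'$ be allocations for $v$ and $v'$. If $M\pi_j<M\pi_j'$ for all $j$, then $v\le v'$.*

(b) *Let $w\in(0,\infty]^d$, and let $v$ minimize $\Psi_M(v)-a\sum_j\log v_j$ over $v\in(0,\infty)^d$ with $v\le w$. Then some allocation for $v$ has $M\pi_j\le a$ for all $j$, with equality whenever $v_j<w_j$.*

(c) *An unconstrained minimizer, and hence an $a$-balanced vector, exists if $M$ is an exponent measure. It also exists if $M$ has finite support in $(0,\infty)^d$ and total mass greater than $ad$.*

PROOF. (a) Let $S=\{j:v_j>v_j'\}$. Suppose that $\pi_j'(z)>0$ for some $j\in S$. Then
$$v_jz_j>v_j'z_j=|v'z|\ge1,\qquad |v'z|\ge v_lz_l\quad\text{for }l\notin S.$$
Hence $\sum_{j\in S}\pi_j(z)=1$. It follows that $\sum_{j\in S}\pi_j\ge\sum_{j\in S}\pi_j'$ everywhere. Integration contradicts the hypothesis unless $S$ is empty.

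(b) With $y=\log v$, the integrand of $\Psi_M$ is $\max\{0,\max_j(y_j+\log z_j)\}$. It is convex and Lipschitz in $y$. Its subdifferential is exactly the set of values $\pi(z)$ allowed by Definition 2.1. Locally in $y$, it vanishes outside a set of finite measure. So the subgradients of the integral are the vectors $M\pi$, with $\pi$ an allocation [Clarke (1983), Theorem 2.7.2]. The assertion is the first-order condition for a minimum.

(c) For an exponent measure,
$$\Psi_\mu(v)=\int_1^\infty\mu\{|vz|>r\}\,\frac{dr}r=\ell(v)\ge|v|,$$
so the objective is coercive in $y$. In the second case, let $m$ be the total mass and put $\bar y=\max(0,y_1,\dots,y_d)$. Up to an additive constant, the objective is at least $(m-ad)\bar y+a\sum_j(\bar y-y_j)$, which is coercive. $\square$

PROOF OF PROPOSITION 2.2. Existence follows from Lemma 6.1(c). If $v^*$ is $1$-balanced with allocation $\pi$, then $rv^*$ is $r$-balanced with allocation $\pi(r\,\cdot)$. By Lemma 6.1(a), any $1$-balanced vector lies between $v^*/r$ and $rv^*$ for every $r>1$. This proves uniqueness.

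Since $\mu\{|v^*z|=1\}=0$, we have $\ell(v^*)=\sum_j\mu\pi_j=d$. Finally, (2.3) for the norm $|v^*z|$ gives
$$\ell(v^*x)=\int_{|v^*z|\ge1}\frac{|xv^*z|}{|v^*z|}\,\mu(dz)\ge\sum_jx_j\,\mu\pi_j=\|x\|_1.\qquad\square$$

Next, let $\xi_1,\dots,\xi_N$ be independent with common law $P$ on $[0,1]^d$, and let $P_N$ be their empirical measure. For a nonempty set $S$ of coordinates, let $\mathcal A_S$ be the class of sets $\bigcup_{j\in S}\{\xi_j>u_j\}$ with $u_j\ge0$. Its Vapnik–Červonenkis (VC) dimension is at most $\#S$. The following bound lacks the logarithmic factor that appears for general VC classes. Its proof cuts out blocks one coordinate at a time, in the manner of Tukey (1947).

LEMMA 6.2. *Let $\eta\in(0,1]$ and $\tau\ge\#S$. With probability at least $1-e^{-\tau}$,*
$$|P_N(A)-P(A)|\le C\Big\{\eta P(A)+\frac\tau{N\eta}\Big\}\qquad\text{for all }A\in\mathcal A_S.$$

PROOF. Take $S=\{1,\dots,s\}$ and fix $r>0$. We first construct at most $8^s$ deterministic sets, each of probability at most $2r$, such that every $A\in\mathcal A_S$ with $P(A)\le r$ is contained in one of them.

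Let $n_1,\dots,n_s$ be nonnegative integers with sum at most $2s$. There are $\binom{3s}s\le8^s$ choices. Put $B_0=\varnothing$ and $B_j=B_{j-1}\cup\{\xi_j>u_j'\}$, where $u_j'$ is the least $u\ge0$ with
$$P(\{\xi_j>u\}\setminus B_{j-1})\le n_jr/s.$$
This least value exists by right-continuity, and $P(B_s)\le2r$.

Given $A=\bigcup_jA_j$ with $A_j=\{\xi_j>u_j\}$ and $P(A)\le r$, choose successively
$$n_j=\lceil(s/r)P(A_j\setminus B_{j-1})\rceil.$$
Then $u_j'\le u_j$, so $A_1\cup\dots\cup A_j\subset B_j$. The sets $A_j\setminus B_{j-1}$ are therefore disjoint subsets of $A$, whence $\sum_jn_j\le2s$. Also $A\subset B_s$, as required.

For one such set $B$, let
$$W_B=N\sup_{A\in\mathcal A_S}|P_N(A\cap B)-P(A\cap B)|.$$
Symmetrize and apply the entropy bound for VC classes to the sample points in $B$ [van der Vaart and Wellner (1996), Corollary 2.2.8 and Theorem 2.6.4]. This gives $EW_B\le CE\sqrt{sNP_N(B)}\le C\sqrt{sNr}$. The indicators have variance at most $2r$. By the inequality of Bousquet (2002),
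$$W_B\le C\{EW_B+\sqrt{uNr}+u\}$$
with probability at least $1-e^{-u}$.

For $m=0,1,\dots$, use this with $r_m=2^m\tau/(N\eta^2)$ and $u=(m+4)\tau$. The total probability of failure is at most $\sum_m8^se^{-(m+4)\tau}\le e^{-\tau}$. Outside that event, every $A$ with $P(A)\le r_m$ satisfies
$$N|P_N(A)-P(A)|\le C\big\{\sqrt{(m+4)2^m}\,\tau/\eta+(m+4)\tau\big\}\le C\eta Nr_m.$$
The least such $m$ has $r_m\le2P(A)+r_0$, which completes the proof. $\square$

Put $H(x)=E|x\xi_1|$ and $H_N(x)=N^{-1}\sum_i|x\xi_i|$.

LEMMA 6.3. *Let $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $x$,*
$$|H_N(x)-H(x)|\le C\Big\{\eta H(x)+\frac{\log(2d/\delta)}{N\eta}\,\|x\|_1\Big\}.\tag{6.1}$$
*With probability at least $1-e^{-d}$, for all $x$,*
$$|H_N(x)-H(x)|\le C\Big\{\eta H(x)+\frac d{N\eta}\,|x|\Big\}.\tag{6.2}$$

PROOF. Write $H(x)=\int_0^{|x|}P(A_u)\,du$ with $A_u=\{\xi:|x\xi|>u\}$, and similarly for $H_N$. Since $\xi\le1$, the set $A_u$ belongs to $\mathcal A_{S_u}$, where $S_u=\{j:x_j>u\}$. Moreover,
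$$\int_0^\infty\#S_u\,du=\|x\|_1.$$
Apply Lemma 6.2 to every nonempty $S$ with $\tau=\#S\,\log(2d/\delta)$. The probability of any failure is at most $\{1+\delta/(2d)\}^d-1\le\delta$. Integration over $u$ yields (6.1). For (6.2), apply the lemma once, with $S=\{1,\dots,d\}$ and $\tau=d$. $\square$

The rescaling in (3.1) costs only a constant factor. Let $\tilde\ell$ be computed from the nonzero $\xi_i$. Then, for $\kappa>0$, $v\in(0,\infty)^d$ and $\varepsilon\le1/2$,
$$\sup_x\left|\frac{H_N(x)}{\kappa\ell(vx)}-1\right|\le\varepsilon\quad\Longrightarrow\quad\Delta(\tilde\ell,\ell)\le4\varepsilon.\tag{6.3}$$
Indeed, $\tilde\ell(x)=H_N(x/h)$, where $h_j=H_N(e_j)$ lies between $(1-\varepsilon)\kappa v_j$ and $(1+\varepsilon)\kappa v_j$. By monotonicity and homogeneity, $\tilde\ell/\ell$ lies between $(1-\varepsilon)/(1+\varepsilon)$ and its reciprocal.

PROOF OF THEOREM 3.1. Take $\xi_i=v\theta_i\in[0,1]^d$, which leaves (3.1) unchanged. By (2.3),
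$$H(x)=\ell(vx)/\ell(v)\ge\|x\|_1/K.$$
If $N\ge K\eta^{-2}\log(2d/\delta)$, then (6.1) gives $|H_N-H|\le C\eta H$. Take $\eta$ to be a small multiple of $\varepsilon$ and use (6.3). The last assertion follows from (2.5). $\square$

PROOF OF THEOREM 3.2. A. *The law of the observations.* Let $r_i$ and $\zeta_i$ be the radius function and the point at step $i$. The region explored after $i$ steps is
$$D_i=\bigcup_{m\le i}\{z:r_m(z)\ge r_m(\zeta_m)\}.$$
By the strong Markov property, applied at each step, the points outside $D_{i-1}$ are conditionally Poisson with intensity $\mu$, given the past. Hence $\zeta_i$ has conditional $\mu$-density
$$\exp[-\mu(\{r_i>r_i(z)\}\setminus D_{i-1})],\qquad z\notin D_{i-1}.\tag{6.4}$$
The positive level sets of $r_i$ are $\mu$-null, and $\mu\{r_i>0\}=\infty$. So the increments $\mu(D_i\setminus D_{i-1})$ are independent standard exponential variables.

Expression (6.4) is also the conditional probability that $z\in D_i$. Therefore $E\int_{D_N}f\,d\mu=E\sum_{i\le N}f(\zeta_i)$ for bounded $f$. Let $\mu'=g\mu$ be another exponent measure, with $1/2\le g\le2$. By (6.4), the log-likelihood ratio of $\mu$ to $\mu'$ after $N$ steps is
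$$\int_{D_N}(g-1)\,d\mu-\sum_{i\le N}\log g(\zeta_i).$$
The Kullback–Leibler divergence between the two laws of the observations thus satisfies
$$\mathrm{KL}(\mu,\mu')=E_\mu\sum_{i\le N}(g-1-\log g)(\zeta_i)\le E_\mu\sum_{i\le N}\{g(\zeta_i)-1\}^2.\tag{6.5}$$

For a fixed norm, the directions of the $\zeta_i$ are independent with law $Q$.

B. *Part (iii).* The $L_p$ angles lie in $[0,1]^d$, and
$$\mu\{\|z\|_p>1\}\le\mu\{\|z\|_1>1\}=d.$$
So $H$ is proportional to $\ell$, and $H(x)\ge|x|/d$. Use (6.2) with $N\ge d^2/\eta^2$ and $\eta$ a small multiple of $\varepsilon$, and then (6.3). The probability of failure is at most $e^{-d}<1/4$.

C. *The upper bound in (i).* Let $k$ be a sufficiently large multiple of $\log d$, rounded up. The first phase uses only coordinates as radius functions, and starts by naming each of them once. At any later time, let $1/w_j$ be the $j$th coordinate of the latest point shown in response to coordinate $j$. The explored region is then $\{|wz|\ge1\}$, so $\Psi_\Pi(v)$ is known for all $v\le w$.

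Let $v$ minimize $\Psi_\Pi(v)-k\sum_j\log v_j$ subject to $v\le w$. A minimizer exists because the objective tends to infinity when some $v_j\downarrow0$. If $v_j<w_j$ for every $j$, the phase ends. Otherwise, name a coordinate $j$ with $v_j=w_j$ and repeat. The phase is ended in any case after $4kd$ steps.

Put $v^-=kv^*/2$ and $v^+=2kv^*$, with allocations satisfying $\mu\pi_j^-=k/2$ and $\mu\pi_j^+=2k$. Consider the event that
$$\Pi\pi_j^-<k<\Pi\pi_j^+\ \text{ for all }j,\qquad\Pi\{|v^+z|\ge1\}\le3kd,\qquad\ell(w)\le5kd,\tag{6.6}$$
where $w$ is taken at the end of the phase. By part A, $\ell(w)$ is dominated by a sum of $4kd$ standard exponential variables. Chernoff bounds show that (6.6) fails with probability at most $(2d+2)e^{-ck}\le1/8$.

Assume (6.6). By Lemma 6.1(b) and (a), every minimizer computed during the phase satisfies $v\le v^+$. Whenever coordinate $j$ is to be named again, we thus have $w_j\le v_j^+$. The point last shown for $j$ then lies in $\{|v^+z|\ge1\}$. Each point can play this role only once, so the stopping condition is met within $d+3kd$ steps.

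The final $v$ is therefore $k$-balanced for $\Pi$, and Lemma 6.1(a) gives $v^-\le v\le w$. By (2.5) and (6.6),
$$\ell(wx)\ge\frac k2\|x\|_1\ge\frac{\ell(w)}{10d}\|x\|_1.$$

The second phase uses the norm $|wz|$. Given the first phase, the unseen points form a Poisson process on $\{|wz|<1\}$. Their successive directions are independent, with the spectral probability measure for that norm as their law. Theorem 3.1 with $K=10d$ and $\delta=1/8$ completes the argument.

D. *The lower bound in (i).* Put $h=96\varepsilon\le1/3$. Define the bivariate stable tail dependence functions
$$\lambda_\pm(x_1,x_2)=\frac{1\pm h}2\max(x_1,x_2)+\frac{1\mp h}2(x_1+x_2).$$
Their exponent measures are supported by the same three rays. The density $g$ of either with respect to the other satisfies $1/2\le g\le2$ and $|g-1|\le3h$. Also, $\lambda_\pm(1,1)=(3\mp h)/2$.

Let $m=\lfloor d/2\rfloor$. For $\sigma\in\{-,+\}^m$, let $\mu_\sigma$ correspond to
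$$\ell_\sigma(x)=\sum_{i\le m}\lambda_{\sigma_i}(x_{2i-1},x_{2i})+\sum_{j>2m}x_j.$$
Write $\sigma^i$ for $\sigma$ with its $i$th sign reversed. Different pairs of coordinates have disjoint sets of rays, so (6.5) gives, for every scheme with $N$ steps,
$$\sum_{i\le m}\mathrm{KL}(\mu_\sigma,\mu_{\sigma^i})\le9h^2N.\tag{6.7}$$

Since $h>3\varepsilon$, an estimate with $\Delta(\hat\ell,\ell_\sigma)\le\varepsilon$ determines $\sigma$. Under (3.2) there is thus an estimator $\hat\sigma$ with $\Pr_\sigma(\hat\sigma=\sigma)\ge3/4$ for every $\sigma$.

Put $q_{\sigma,i}=\Pr_{\sigma^i}(\hat\sigma=\sigma)$. The average of $q_{\sigma,i}$ over $\sigma$ and $i$ is at most $1/(4m)$. Reducing the data to the event $\{\hat\sigma=\sigma\}$ yields
$$\mathrm{KL}(\mu_\sigma,\mu_{\sigma^i})\ge\tfrac34\log(1/q_{\sigma,i})-\log2.$$
Average this over $\sigma$ and $i$, and use Jensen's inequality and (6.7). We obtain
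$$9h^2N\ge m\{\tfrac34\log(4m)-\log2\}\ge cd\log d.$$

E. *Part (ii).* For $d<4$, the claim follows from part D. Otherwise let $m=\lfloor d/4\rfloor$, and label the coordinates so that $\|e_1\|\le\dots\le\|e_d\|$. With $h$ and $\lambda_\pm$ as above, now take
$$\ell_\sigma(x)=\Big(1-\frac1m\Big)\max_{j\le2m}x_j+\frac1m\sum_{i\le m}\lambda_{\sigma_i}(x_{2i-1},x_{2i})+\sum_{j>2m}x_j.$$

By the triangle inequality, the three rays of pair $i$ carry spectral mass at most $2\|e_{2m}\|/m$. The last sum carries mass at least $\|e_{2m}\|d/2$. Each observed direction therefore belongs to pair $i$ with probability at most $4/(md)$. By (6.5),
$$\mathrm{KL}(\mu_\sigma,\mu_{\sigma^i})\le\frac{36h^2N}{md}.\tag{6.8}$$

For a nonempty $T\subset\{1,\dots,m\}$, let $x_T$ be the indicator vector of the pairs in $T$. Then $\ell_\sigma(x_T)\le3$. Suppose that $\sigma$ and $\sigma'$ differ in $s\ge1$ places. At least $s/2$ of these places have the same sign in $\sigma$. Taking them as $T$ gives
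$$|\ell_\sigma(x_T)-\ell_{\sigma'}(x_T)|\ge\frac{hs}{2m}.$$

Let $\hat\sigma$ minimize $\max_T|\hat\ell(x_T)-\ell_{\hat\sigma}(x_T)|$. If $\Delta(\hat\ell,\ell_\sigma)\le\varepsilon$, then $\max_T|\ell_{\hat\sigma}(x_T)-\ell_\sigma(x_T)|\le6\varepsilon$. In that case $\hat\sigma$ has at most $12\varepsilon m/h=m/8$ wrong signs. Under (3.2), the expected number of wrong signs is therefore at most $3m/8$ for every $\sigma$.

By Assouad's lemma, this expectation is at least $m(1-\omega)/2$ for some $\sigma$, where $\omega$ is the largest total variation distance between the laws under $\sigma$ and $\sigma^i$. Hence $\omega\ge1/4$. By Pinsker's inequality, one of the divergences in (6.8) is at least $1/8$. Thus
$$N\ge\frac{md}{288h^2}\ge c\,\frac{d^2}{\varepsilon^2}.\qquad\square$$

**7. Proof of Theorem 4.1.** Write
$$\eta=\sqrt{\log(d/\delta)/k},\qquad b=b(t),\qquad\gamma=1+10\eta.$$
We may assume that $\eta,b\le1/100$, so that $\gamma\le1.1$, and that $k$ is a large multiple of $\log(d/\delta)$. We shall discard four events, each of probability at most $\delta/4$.

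A. *The margins.* Let $\Gamma_j$ be the empirical distribution function of $U_{mj}=1-F_j(X_{mj})$, $m\le n$, and put $T_j=\Gamma_j+1/n$. Almost surely, $\hat Z_{ij}=1/T_j(U_{ij})$ for $i>n$.

By Wellner (1978), Lemma 1, for $0<\lambda\le1$,
$$\Pr\Big\{\sup_{u_0\le u\le1}|\Gamma_j(u)/u-1|>\lambda\Big\}\le2\exp(-nu_0\lambda^2/3).$$
Take $u_0=a/4$ and $\lambda=6\eta$. Note that $1/n\le4\eta u$ for $u\ge a/4$. Outside an event of probability at most $\delta/4$, we obtain
$$u/\gamma\le T_j(u)\le\gamma u,\qquad a/4\le u\le1,\quad j=1,\dots,d.\tag{7.1}$$

Fix a first subsample for which (7.1) holds. From now on, probabilities are conditional on it, and $(Z,\hat Z)$ refers to a further independent observation. Since $T_j$ is nondecreasing and $T_j(a/4)<a/2$,
$$Z/\gamma\le\hat Z\le\gamma Z\qquad\text{whenever }|Z|\le2/a\ \text{ or }\ |\hat Z|\le2/a.\tag{7.2}$$
Moreover, $\hat Z_j>1/a$ implies $U_j<\gamma a$. Hence
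$$\Pr(|\hat Z|>1/a)\le1.1t.\tag{7.3}$$

B. *Bounds for $\hat v$.* Let $M$ be the law of $\hat Z$ restricted to $\{|z|\le1/a\}$. It has finite support in $(0,\infty)^d$ and mass at least $1-1.1t>2ad$. By Lemma 6.1(c), there are an $(a/2)$-balanced vector $v^-$ and a $2a$-balanced vector $v^+$ for $M$. Denote their allocations by $\pi^-$ and $\pi^+$. For each $j$, some point of the support has $v_j^-z_j\ge1$, so $v_j^-\ge a$.

Put $\hat M=n^{-1}\sum_{i\in J}\delta_{\hat Z_i}$. The variables $n\hat M\pi_j^-$ and $n\hat M\pi_j^+$ are sums of independent $[0,1]$-valued terms, with means $k/2$ and $2k$. Outside an event of probability at most $2de^{-k/6}\le\delta/4$,
$$\hat M\pi_j^-<a<\hat M\pi_j^+,\qquad j=1,\dots,d.$$
Summing the second inequality over $j$ gives $\#J>kd$. By Lemma 6.1(c) and (b), the minimizer $\hat v$ of (4.1) exists and is $a$-balanced for $\hat M$. Two applications of Lemma 6.1(a) to $\hat M$ yield
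$$v^-\le\hat v\le v^+.\tag{7.4}$$
The two bounds need not be close to each other. We need only an upper bound involving $v^+$ and a lower bound involving $v^-$.

C. *The thresholds are high enough.* By (7.3) and the choice of $v^+$,
$$\Pr(|v^+\hat Z|>1\ \text{ or }\ |\hat Z|>1/a)\le3.1t.\tag{7.5}$$
With (7.2), this gives $\Pr(|v^+Z|>\gamma)\le3.1t$.

Suppose that $\ell(v^+/\gamma)>4t$. The vector $(a/4,\dots,a/4)$ lies below $v^+/\gamma$, and $\ell$ is at most $t/4$ there. So the segment joining these two vectors contains a point $v'$ with $\ell(v')=4t$. Then $v'\in\mathcal V(t)$, and
$$3.1t\ge\Pr(|v'Z|>1)=\ell_{v'}(v')\ge4t(1-b),$$
which is impossible. Hence $\ell(v^+)\le4.4t$, and
$$rv\in\mathcal V(t)\qquad\text{whenever }v^-\le v\le v^+\text{ and }1/4\le r\le2.\tag{7.6}$$

D. *The norm is nearly balanced.* Suppose that $|\hat Z|\le1/a$ and $\pi_j^-(\hat Z)>0$. Then $v_j^-\hat Z_j=|v^-\hat Z|\ge1$. By (7.2),
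$$|2v^-Z|>1\qquad\text{and}\qquad\frac{|xv^-Z|}{|2v^-Z|}\ge\frac{x_j}{2\gamma^2}.$$
Multiply the second inequality by $\pi_j^-(\hat Z)\mathbf 1(|\hat Z|\le1/a)$, sum over $j$ and take expectations. Since $\sum_j\pi_j^-\le1$ and $M\pi_j^-=a/2$,
$$\ell_{2v^-}(v^-x)\ge\frac{a\|x\|_1}{4\gamma^2}.$$
By (7.4), (7.6) and the definition of $b$,
$$\ell(\hat vx)\ge\ell(v^-x)\ge\frac{a\|x\|_1}{4\gamma^2(1+b)}\ge\frac{a\|x\|_1}6.\tag{7.7}$$

E. *The angles.* Condition on the second subsample as well, and write $v=\hat v$. For $2n<i\le3n$, put
$$\xi_i=\frac{v\hat Z_i}{|v\hat Z_i|}\,\mathbf 1(1<|v\hat Z_i|\le2).$$
These are $n$ independent, identically distributed vectors in $[0,1]^d$. Applying (3.1) to the nonzero ones gives our estimator. Let $H$ and $H_n$ be as in Lemma 6.3.

Fix $x$. For $1/2\le r\le4$, it follows from (7.6) that
$$L(r):=E\left[\frac{|xvZ|}{|vZ|}\mathbf 1(|vZ|>r)\right]=\frac{\ell_{v/r}(vx)}r=\frac{\ell(vx)}r\{1+O(b)\}.$$
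As $v_j\ge a$ for all $j$, the comparison (7.2) applies whenever $|vZ|\le2$ or $|v\hat Z|\le2$. Consequently,
$$\gamma^{-2}\{L(\gamma)-L(2/\gamma)\}\le H(x)\le\gamma^2\{L(1/\gamma)-L(2\gamma)\}.$$
Thus, uniformly in $x$,
$$H(x)=\tfrac12\ell(vx)\{1+O(\eta+b)\}.\tag{7.8}$$

Now apply (6.1) with $N=n$ and with $\delta/4$ in place of $\delta$. Since $\log(8d/\delta)\le3k\eta^2$, we obtain from (7.7) and (7.8) that, for all $x$,
$$|H_n(x)-H(x)|\le C\eta\{H(x)+a\|x\|_1\}\le C\eta\,\ell(vx).$$
Together with (7.8) and (6.3), this proves (4.4).

Finally, by (7.4) and (7.5), the number of indices $i>2n$ with $|\hat v\hat Z_i|>1$ is binomial with mean at most $3.1kd$. It exceeds $4kd$ with probability at most $e^{-ckd}\le\delta/4$. $\square$
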